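\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pd}{\mathcal{P}_d}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Optimal designs for estimating coefficients and derivatives in polynomial regression with no intercept on an arbitrary design space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{dms2019} used the symmetry of the interval $[-1,1]$ to find optimal designs for the individual coefficients of a polynomial regression with no intercept. We treat this problem on an arbitrary compact design space, for any continuous efficiency function, any number of missing initial terms, and derivatives of any order at any point. All these designs are read off from a single monotone curve, on which one has to locate the sign change of an explicit function. On intervals we describe the set of all optimal designs. This also corrects the known result for $[-1,1]$, which gives wrong supports if the degree $n$ and the index $p$ of the coefficient are odd and $p$ lies between $3$ and about $\sqrt{\pi n/2}$.
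\end{abstract}

\section{Introduction}\label{sec1}

Let $1\le r<n$ and consider the polynomial regression model without its first $r$ terms,
\begin{equation}\label{model}
Y_i=\theta_rx_i^r+\dots+\theta_nx_i^n+\varepsilon_i,\qquad i=1,\dots,N .
\end{equation}
The points $x_i$ are chosen from a compact set $\X\subset\R$. The errors are independent and centered, with variances $\sigma^2/\lambda(x_i)$, where the efficiency function $\lambda\ge0$ is known and continuous. The choice $r=1$, $\lambda\equiv1$ gives the usual model with no intercept, for which $D$- and $E$-optimal designs have been available for a long time [see \cite{huang1995} and \cite{chang1996}].

For the estimation of a single coefficient in the model \emph{with} intercept, \cite{studden1968} found the optimal designs on $[-1,1]$, and other intervals were studied by \cite{sahm1998} and \cite{dmp2004}. Weighted polynomial models on nonnegative, nonpositive and symmetric intervals appear in the work of \cite{heiligers1994} on $E$-optimality. In model \eqref{model} the Chebyshev property is lost as soon as the origin is an inner point of $\X$. Theorem 3.1 of \cite{dms2019} overcomes this difficulty for $r=1$, $\lambda\equiv1$ and $\X=[-1,1]$ by separating even and odd powers. The same authors later considered the slope at a point $z$, on $[-1,1]$ and on $[0,a]$, and obtained the optimal design for certain ranges of $z$ [see \cite{dms2020a,dms2020b}]. For cases without an analytical solution \cite{melas2020} proposed a numerical method. We know of no solution for an asymmetric interval around the origin.

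In this paper we solve the problem for all $\X$, $\lambda$, $r$ and $n$, and for every coefficient and every derivative. In general the support points are not given in closed form. They are determined by at most one scalar equation on a curve which does not depend on the quantity to be estimated. The approach goes back to \cite{markov1916}, who bounded derivatives of polynomials on an interval, with constant weight, by means of Chebyshev and Zolotarev polynomials and the interlacing of zeros [see \cite{shadrin2004} for a survey]. In our setting the extremal points of the corresponding polynomials can jump, for example across the origin. The new step is to fill these jumps, and to show that the added pieces correspond to optimal designs with one more support point.

Section \ref{sec2} contains the design problem and the form of Elfving's theorem that we need. The main result is proved in Section \ref{sec3}. In Section \ref{sec4} we find all optimal designs on intervals, study their dependence on the position of the origin, and correct part (c) of the theorem of \cite{dms2019}.

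\section{$c$-optimal designs}\label{sec2}

Put $f(x)=(x^r,\dots,x^n)^\top$ and $\theta=(\theta_r,\dots,\theta_n)^\top$. An approximate design $\xi$ has masses $\omega_1,\dots,\omega_m$, with sum one, at points $x_1,\dots,x_m\in\X$ [see \cite{kiefer1974}]. Its information matrix is
$$
M(\xi)=\sum_{i=1}^m\omega_i\lambda(x_i)f(x_i)f^\top(x_i).
$$
A design is $c$-optimal if it minimizes $\Phi_c(\xi)=c^\top M^-(\xi)c$, where $\Phi_c(\xi)=\infty$ if $c$ is not in the range of $M(\xi)$. We consider the vectors
\begin{equation}\label{cvec}
c=\frac{1}{p!}f^{(p)}(z),\qquad z\in\R,\quad 0\le p\le n .
\end{equation}
If $z=0$ we assume $p\ge r$. Then $c^\top\theta=\theta_p$, and we write $c=e_p$. If $p=0$ we assume $z\notin\X$, which is the problem of extrapolation.

It is convenient to write the regression function as $x^rQ(x)$, where $Q$ belongs to the space $\Pd$ of polynomials of degree at most $d=n-r$. We denote the coefficient of $x^j$ in $Q$ by $[Q]_j$ and define
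$$
w(x)=|x|^r\sqrt{\lambda(x)},\qquad \|Q\|=\max_{x\in\X}w(x)|Q(x)|,\qquad
\Lambda(Q)=\frac1{p!}\,\frac{d^p}{dx^p}\big(x^rQ(x)\big)\Big|_{x=z}.
$$
We assume that $w$ is positive at $d+1$ or more points of $\X$, so that $\|\cdot\|$ is a norm on $\Pd$. Let $h=\max\{\Lambda(Q):Q\in\Pd,\ \|Q\|\le1\}$. A polynomial $Q\in\Pd$ is called \emph{extremal} if $\|Q\|=1$ and $|\Lambda(Q)|=h$. The \emph{extremal points} of a polynomial with $\|Q\|\le1$ are the points $x\in\X$ with $w(x)|Q(x)|=1$.

The theorem of \cite{elfving1952} can now be stated as follows [see also \cite{pukelsheim2006}, Chapter 2].

\begin{theorem}\label{elfving}
The minimum of $\Phi_c$ is $h^2$. Let $Q\in\Pd$ with $\|Q\|=1$, let $x_1,\dots,x_m$ be distinct extremal points of $Q$, and suppose that $b_1,\dots,b_m\in\R$ satisfy
\begin{itemize}
\item[(1)] $\Lambda(R)=\sum_{i=1}^mb_iR(x_i)$ for all $R\in\Pd$;
\item[(2)] the numbers $b_iQ(x_i)$ are all nonnegative or all nonpositive.
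\end{itemize}
Then $Q$ is extremal, $h=\sum_i|b_i|/w(x_i)$, and the design with masses $|b_i|/(hw(x_i))$ at the points $x_i$ is $c$-optimal. Conversely, if $Q$ is any extremal polynomial, then every $c$-optimal design arises from $Q$ in this way.
\end{theorem}

To see that the converse holds for every extremal $Q$, note that $\Phi_c(\xi)$ is the minimum of $\sum_ib_i^2/(\omega_iw^2(x_i))$ subject to (1), the sums being taken over the support points with $w(x_i)>0$. For an optimal design we therefore have equality in
$$
\Phi_c(\xi)\ge\Big(\sum_i|b_i|/w(x_i)\Big)^2\ge\Lambda(Q)^2 .
$$

\section{Optimal designs for estimating coefficients and derivatives on a compact design space}\label{sec3}

We first construct the polynomials whose extremal points carry the optimal designs. Let $Q\in\Pd$ and $\|Q\|\le1$. An \emph{$m$-alternant} of $Q$ is a vector of points $u_1<\dots<u_m$ of $\X$ with $w(u_i)Q(u_i)=(-1)^{m-i}$. A \emph{block} of $Q$ is a maximal set of consecutive extremal points at which $Q$ has the same sign. Blocks are compact, and there are at most $d+1$ of them. We use two standard facts.

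\begin{itemize}
\item[(F1)] If $Q$ has $m\ge1$ blocks, there is a polynomial $R$ of degree $m-1$ with $RQ<0$ at all extremal points, and $\|Q+\epsilon R\|<1$ for small $\epsilon>0$. (Place one zero of $R$ between any two neighbouring blocks.) If $m=0$ we take $R=0$.
\item[(F2)] If $\deg D\le m$ and $(-1)^{m-i}D(v_i)\ge0$ at points $v_0<\dots<v_m$, then $[D]_m\ge0$, with equality only for $D=0$. (Write $[D]_m$ as a divided difference.)
\end{itemize}

Let $C$ maximize $[Q]_d$ subject to $\|Q\|\le1$, and put $\gamma=[C]_d>0$. By (F1), $C$ has $d+1$ blocks $J_0<\dots<J_d$. All its zeros lie between these blocks, so its sign on $J_i$ is $(-1)^{d-i}$. By (F2), no other polynomial of norm one has a $(d+1)$-alternant. Thus $C$ is the weighted Chebyshev polynomial of $\X$. We put
$$
\alpha_i=\min J_i,\qquad\beta_i=\max J_i,\qquad
y^-=(\beta_0,\dots,\beta_{d-1}),\qquad y^+=(\alpha_1,\dots,\alpha_d).
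$$
Inequalities between vectors are understood componentwise.

\begin{lemma}\label{zol}
For each $t\in[-\gamma,\gamma]$ there is exactly one $Z_t\in\Pd$ with $\|Z_t\|=1$ and $[Z_t]_d=t$ which has a $d$-alternant. If $A_t$ denotes the set of its $d$-alternants, then
\begin{equation}\label{mono}
u\le v\qquad\text{whenever } u\in A_s,\ v\in A_t,\ s<t .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Let $Q$ maximize $[Q]_{d-1}$ subject to $\|Q\|\le1$ and $[Q]_d=t$. If $Q$ has no $d$-alternant, then it has fewer than $d$ blocks, or it has $d$ blocks and is negative on the last one. In both cases the polynomial $R$ in (F1) satisfies $[R]_d=0$ and $[R]_{d-1}\ge0$. Then $Q+\epsilon R+\epsilon'x^{d-1}$ contradicts maximality for suitable $\epsilon,\epsilon'>0$. This proves existence.

The difference $D$ of two solutions has degree at most $d-1$. Applying (F2) at an alternant of each of them gives $[D]_{d-1}\ge0$ and $[D]_{d-1}\le0$, and hence $D=0$.

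Finally, suppose that $v_i<u_i$ in \eqref{mono}. Then (F2) applies to $D=Z_s-Z_t$ at the $d+1$ points $v_1<\dots<v_i<u_i<\dots<u_d$. It gives $s-t\ge0$, a contradiction. \hfill$\Box$

\medskip
The $Z_t$ are weighted Zolotarev polynomials, and $Z_{\pm\gamma}=\pm C$. We have
$$
A_{-\gamma}=J_0\times\dots\times J_{d-1},\qquad A_\gamma=J_1\times\dots\times J_d .
$$
For $|t|<\gamma$ the polynomial $Z_t$ has exactly $d$ blocks, and $A_t$ is their product. So every $A_t$ has a smallest element $\underline u(t)$ and a largest element $\overline u(t)$. Let $\Gamma_t$ be the polygon which leads from $\underline u(t)$ to $\overline u(t)$ by raising first the first coordinate, then the second, and so on. Its vertices belong to $A_t$. Edges of length zero are discarded; if $A_t$ is a single point, then $\Gamma_t$ consists of this vertex. Define
$$
\Gamma=\bigcup_{|t|\le\gamma}\Gamma_t\subset\R^d .
$$

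The set $\Gamma$ is a continuous curve along which no coordinate decreases. Indeed, it is totally ordered by \eqref{mono}. If $s\to t$, then by compactness and the uniqueness in Lemma \ref{zol} all limit points of elements of $A_s$ belong to $A_t$. By \eqref{mono} these elements therefore tend to $\overline u(t)$ as $s\downarrow t$ and to $\underline u(t)$ as $s\uparrow t$. Hence $y\mapsto\sum_iy_i$ maps $\Gamma$ onto an interval, and on a totally ordered set this map is an isometry for the $\ell_1$-norm. We write $\Gamma^\circ$ for the closed arc of $\Gamma$ between $y^-=\overline u(-\gamma)$ and $y^+=\underline u(\gamma)$.

The curve does not depend on $p$ and $z$. These enter only through the function
\begin{equation}\label{G}
G(y)=\Lambda(\pi_y),\qquad \pi_y(x)=\prod_{i=1}^d(x-y_i),
\end{equation}
which is affine in each coordinate. For $c=e_p$ we have $G(y)=(-1)^{n-p}S_{n-p}(y)$, where $S_j$ is the $j$th elementary symmetric function. Finally, for nonzero nodes $x_1,\dots,x_m$ let
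$$
\bar L_i(x)=\frac{x^r}{x_i^r}\prod_{j\ne i}\frac{x-x_j}{x_i-x_j},\qquad i=1,\dots,m .
$$
We can now state the main result.

\begin{theorem}\label{main}
Consider model \eqref{model} on a compact set $\X$, and let $c$ be given by \eqref{cvec}.
\begin{itemize}
\item[(a)] If $G$ has no zero on $\Gamma$, then $C$ is extremal, and there is a $c$-optimal design with the $d+1$ support points $\alpha_0,\dots,\alpha_d$.
\item[(b)] If $G(y^*)=0$ for some $y^*\in\Gamma_t$, then $Z_t$ is extremal. If $y^*$ is a vertex, there is a $c$-optimal design whose $d$ support points are the coordinates of $y^*$. If $y^*$ is an inner point of an edge, there is a $c$-optimal design whose $d+1$ support points are the coordinates of the two ends of this edge.
\item[(c)] The polynomial $C$ is extremal if and only if $G(y^-)G(y^+)\ge0$. If $G(y^-)G(y^+)<0$, then $G$ has exactly one zero on $\Gamma$, and this zero lies strictly between $y^-$ and $y^+$.
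\end{itemize}
In (a) and (b) the weights at the support points $x_1,\dots,x_m$ and the minimal value $h^2$ of the criterion are given by
\begin{equation}\label{weights}
\omega_i=\frac{|\bar L_i^{(p)}(z)|}{p!\,h\sqrt{\lambda(x_i)}},\qquad
h=\sum_{j=1}^m\frac{|\bar L_j^{(p)}(z)|}{p!\sqrt{\lambda(x_j)}} .
\end{equation}
\end{theorem}

By part (c), the zero can be located by bisection in $t$, because the sign of $G$ on $A_t$ tells on which side it lies. Each step is an ordinary linear Chebyshev approximation problem, namely the maximization in the proof of Lemma \ref{zol}.

The proof requires a variant of Markov's interlacing lemma. For vectors $y,y'\in\R^d$ with strictly increasing coordinates write $y\prec y'$ if $y\ne y'$ and
$$
y_1\le y_1'\le y_2\le y_2'\le\dots\le y_d\le y_d' .
$$
A \emph{chain} is a set of such vectors in which any two are related by $\prec$. We speak of the \emph{evaluation case} if $p=0$, or if $z=0$ and $p=r$. In this case $\Lambda(Q)=\Lambda(1)Q(z)$ with $\Lambda(1)\ne0$, and $z$ is never an extremal point, since $z\notin\X$ or $w(z)=0$.

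\begin{lemma}\label{sign}
Let $K$ be a chain. In the evaluation case assume that $z$ is a coordinate of at most one element of $K$. Then $G$ has at most one zero on $K$, and $\sgn G$ is monotone on $K$.
\end{lemma}

\noindent{\bf Proof.} If $p=n$, then $G\equiv1$. In the evaluation case put
$$
\nu(y)=\#\{i:y_i>z\}+\tfrac12\#\{i:y_i=z\},
$$
so that $\sgn G(y)=\sgn\Lambda(1)\cos(\pi\nu(y))$. Along $K$ the function $\nu$ is nondecreasing, increases by at most $1$ in total, and is non-integer at most once. This gives the assertion.

In the remaining cases we have $p<n$, and either $z\ne0$, $p\ge1$ or $z=0$, $p>r$. Define
$$
\varphi(y)=\big((x^r\pi_y)^{(p)}(z),\,(x^r\pi_y)^{(p+1)}(z)\big),\qquad
\Delta(y,y')=\det(\varphi(y),\varphi(y')).
$$
We claim that $\Delta(y,y')\ne0$ if $y\prec y'$. By partial fractions,
$$
\pi_{y'}=\pi_y(1-H),\qquad H(x)=\sum_{i=1}^d\frac{\mu_i}{x-y_i},\qquad
\mu_i=-\frac{\pi_{y'}(y_i)}{\pi_y'(y_i)}\ge0,
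$$
and not all $\mu_i$ vanish. The function $H$ is nonreal off the real axis, and $H'<0$ between its poles. Hence every nontrivial real combination $Q$ of $\pi_y$ and $\pi_{y'}$ has degree at least $d-1$ and only real zeros, of multiplicity at most two.

If $\Delta(y,y')=0$, we can choose $Q$ such that $D=x^rQ$ satisfies $D^{(p)}(z)=D^{(p+1)}(z)=0$. Here $D$ has only real zeros and $\deg D\ge n-1\ge p$. By Rolle's theorem, a multiple zero of the derivative of such a polynomial is a zero of the polynomial itself. So $z$ is a zero of $D$ of multiplicity at least $p+2$. But this multiplicity is at most $2$ if $z\neq0$, and at most $r+2$ if $z=0$. This proves the claim.

It follows that $G(y)$ and $G(y')$ cannot both vanish. Moreover, the set of pairs with $y\prec y'$ is convex, so $\Delta$ has constant sign on it. For three elements $y\prec y'\prec y''$ of $K$, Cramer's rule gives
$$
\Delta(y,y'')\,G(y')=\Delta(y',y'')\,G(y)+\Delta(y,y')\,G(y'').
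$$
Thus $\sgn G(y')$ always lies between $\sgn G(y)$ and $\sgn G(y'')$, which means that $\sgn G$ is monotone. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main}.} Let $v_0<\dots<v_d$ be real numbers, different from $z$ in the evaluation case. Let $v^{(i)}$ be the vector obtained by deleting $v_i$. Then $v^{(d)}\prec\dots\prec v^{(0)}$ is a chain to which Lemma \ref{sign} applies. Lagrange interpolation gives
\begin{equation}\label{rep}
\Lambda(R)=\sum_{i=0}^db_iR(v_i)\quad(R\in\Pd),\qquad
b_i=\frac{G(v^{(i)})}{\prod_{j\ne i}(v_i-v_j)},
\end{equation}
where the denominator has the sign $(-1)^{d-i}$. This is condition (1) of Theorem \ref{elfving}, and we have to verify condition (2).

For assertion (a) take $v_i=\alpha_i$. Both $v^{(d)}$ and $v^{(0)}$ lie on $\Gamma$, so by continuity $G$ has the same nonzero sign at these two points. By Lemma \ref{sign} all $G(v^{(i)})$ have this sign, and so do all $b_iC(v_i)$.

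Next we consider assertion (b), first for an inner point of an edge in the direction of the $k$th axis. Let $v_0<\dots<v_d$ be the coordinates of the two ends, so that these ends are $v^{(k)}$ and $v^{(k-1)}$. Then
$$
\sgn Z_t(v_i)=\begin{cases}-(-1)^{d-i},&i<k,\\ \phantom{-}(-1)^{d-i},&i\ge k.\end{cases}
$$
The function $G$ is affine on the edge and vanishes at $y^*$, but by Lemma \ref{sign} it does not vanish at both ends. Hence $G(v^{(k)})G(v^{(k-1)})<0$. By the same lemma, $G(v^{(i)})$ has one nonzero sign for $i<k$ and the opposite sign for $i\ge k$. Therefore all $b_iZ_t(v_i)$ have the same nonzero sign.

Now let $y^*$ be a vertex. Its coordinates are extremal points, so $G(y^*)=0$ excludes the evaluation case. Put $(v_0,\dots,v_{d-1})=y^*$ and take any real $v_d>v_{d-1}$. Then $G$ vanishes at the first element $v^{(d)}=y^*$ of the chain, so $b_d=0$. By Lemma \ref{sign} the other values $G(v^{(i)})$ have a common nonzero sign. Since $\sgn Z_t(v_i)=(-1)^{d-1-i}$ for $i<d$, condition (2) holds with $d$ nonzero terms.

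In all three situations, inserting $R=\bar L_i/x^r$ in \eqref{rep} shows that the coefficient belonging to the support point $x_i$ is $x_i^r\bar L_i^{(p)}(z)/p!$. This gives \eqref{weights}.

It remains to prove (c). Every $y\in\Gamma^\circ$ satisfies $\beta_{i-1}\le y_i\le\alpha_i$, and $\alpha_i\le\beta_i$. So $\Gamma^\circ$ is a chain. In the evaluation case $z$ belongs to at most one of the intervals $[\beta_{i-1},\alpha_i]$. As $z$ is not an extremal point, $y_i=z$ is possible only at an inner point of an edge in direction $i$, and by monotonicity at most once. Thus Lemma \ref{sign} applies to $\Gamma^\circ$.

If $G(y^-)G(y^+)=0$, then $C$ is extremal by (b). If the product is positive, then $G$ has no zero on $\Gamma^\circ$. So it has either no zero on $\Gamma$ or a zero on $\Gamma_{-\gamma}\cup\Gamma_\gamma$, and $C$ is extremal by (a) or (b).

If the product is negative, then $G$ has exactly one zero $y^*$ on $\Gamma^\circ$. It differs from $y^\pm$, so $y^*\in\Gamma_t$ with $|t|<\gamma$. Suppose that $C$ is extremal. Then $|\Lambda(C)|=\sum|b_i|/w(x_i)$ for the design in (b), which forces $C$ or $-C$ to agree with $Z_t$ on the support. With $d+1$ support points this gives $|t|=\gamma$. With $d$ support points it gives $y^*\in A_{\pm\gamma}$, that is, $y^*\le y^-$ or $y^*\ge y^+$. Both are impossible. Hence $C$ is not extremal, and by (b) there is no further zero on $\Gamma_{\pm\gamma}$. \hfill$\Box$

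\begin{example}\label{ex1}
We illustrate the curve for $n=3$, $r=1$, $\lambda\equiv1$ and $\X=[-1,1]$, where $xC(x)=4x^3-3x$ and $\gamma=4$. For $|t|\le1$ we have $xZ_t(x)=x^2+t(x^3-x)$, with alternant $(-1,1)$. For $t=-1/\tau^2$, $\frac12\le\tau\le1$, we have
$$
xZ_t(x)=1-(x+1)(x-\tau)^2/\tau^2,
$$
with alternant $(-1,\tau)$. The range $1\le t\le4$ follows by reflection. So $\Gamma$ runs along straight lines from $(-1,-\frac12)$ to $(-1,1)$ and on to $(\frac12,1)$, with $y^-=(-1,\frac12)$ and $y^+=(-\frac12,1)$.

For the slope at $z$ we have $G(y)=3z^2-2z(y_1+y_2)+y_1y_2$. By part (c), $C$ is extremal unless $\sqrt7-1<6|z|<\sqrt7+1$. In this range part (b) gives an optimal design with two points. These are $-1$ and $\tau=z(3z+2)/(2z+1)$ if $\frac12<\tau\le1$. Otherwise the design is the mirror image of the design for $-z$.
\end{example}

\section{Optimal designs on intervals}\label{sec4}

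On an interval $C$ will turn out to have $d+1$ or $d+2$ extremal points, provided that $\lambda$ is log-concave. We call the interval \emph{exceptional} if there are $d+2$. As usual, $T_n$ and $U_n$ denote the Chebyshev polynomials of the first and second kind.

\begin{theorem}\label{all}
Let $\X=[a,b]$, let $\lambda$ be positive and log-concave on $(a,b)$, and let $c$ be given by \eqref{cvec}.
\begin{itemize}
\item[(a)] The design of Theorem \ref{main} is the only $c$-optimal design, unless the interval is exceptional and $C$ is extremal.
\item[(b)] If the interval is not exceptional, then the $c$-optimal design has $d$ support points, or it has the same support as the $e_n$-optimal or the $e_r$-optimal design.
\item[(c)] Let the interval be exceptional, let $x_0<\dots<x_{d+1}$ be the extremal points of $C$, and put $\Omega(x)=\prod_j(x-x_j)$ and $g_i=\Lambda(\Omega/(x-x_i))$. Then $C$ is extremal if and only if, for some $\mu\in\R$, the numbers $x_i(g_i-\mu)$ are all nonnegative or all nonpositive. In this case the $c$-optimal designs are exactly those with masses at the points $x_i$ proportional to
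$$
\frac{|g_i-\mu|}{w(x_i)|\Omega'(x_i)|},\qquad i=0,\dots,d+1,
$$
for some such $\mu$.
\end{itemize}
For $r=1$ and $\lambda\equiv1$ the interval is exceptional if and only if $T_n\big(\frac{a+b}{b-a}\big)=0$.
\end{theorem}

\noindent{\bf Proof.} Each $Z_t$ has at least $d-1$ sign changes and therefore only real zeros. Hence $\log(w|Z_t|)$ is strictly concave on every subinterval of $(a,b)$ which contains no zero of $xZ_t(x)$. So there is such a zero between any two extremal points. Suppose that two points of one block are not separated by the origin. Then $Z_t$ has at least two zeros between them, counting multiplicities, and at least $d+1$ zeros in total. This is impossible. Consequently all blocks of $Z_t$ are single points, except possibly one, which consists of a negative and a positive point.

Thus $Z_t$ has at most $d+1$ extremal points if $|t|<\gamma$, and $C$ has at most $d+2$. In the situation of (a), Theorem \ref{main} provides an extremal polynomial with at most $d+1$ extremal points. On these points condition (1) of Theorem \ref{elfving} determines the $b_i$, and uniqueness follows.

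For (b), a design from Theorem \ref{main}(a) has the support of the $e_n$-optimal design, because $G\equiv1$ for $c=e_n$. Any other design with $d+1$ points comes from an edge. We have just seen that the moving coordinate passes through $0$ on this edge. For $c=e_r$ we have $G(y)=\pm y_1\cdots y_d$, so the same edge gives the $e_r$-optimal design.

In (c) the block with two points surrounds the origin, so that
\begin{equation}\label{signC}
\sgn C(x_i)=(-1)^{d+1-i}\sgn x_i .
\end{equation}
By Lagrange interpolation, the solutions of condition (1) of Theorem \ref{elfving} form the line $b_i=(g_i-\mu)/\Omega'(x_i)$, $\mu\in\R$. Since $\sgn\Omega'(x_i)=(-1)^{d+1-i}$, the assertion follows from that theorem.

Finally let $r=1$ and $\lambda\equiv1$. If the interval is exceptional, \eqref{signC} shows that $xC(x)$ alternates between $\pm1$ at $n+1$ points. Hence it equals $T_n((2x-a-b)/(b-a))$, which must then vanish at $0$. Conversely, if this polynomial vanishes at $0$, dividing it by $x$ gives a polynomial of norm one with $d+2$ extremal points and a $(d+1)$-alternant. This is $C$. \hfill$\Box$

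\medskip
For $\lambda\equiv1$ and $c=e_p$, a change of scale reduces every interval to the form $[s-1,s+1]$. The next result shows how often the two cases of Theorem \ref{main}(c) alternate as $s$ varies. It is a counterpart of the alternation of Chebyshev and Zolotarev polynomials in the unweighted problem of \cite{markov1916}.

\begin{theorem}\label{shift}
Let $\lambda\equiv1$, $\X=[s-1,s+1]$ and $c=e_p$ with $r\le p\le n$. The set of all $s\in\R$ for which $C$ is not extremal consists of exactly $n-p$ disjoint nonempty open subintervals of $(-1,1)$.
\end{theorem}

\noindent{\bf Proof.} For $p=n$ we have $G\equiv1$, so let $p<n$. Put $j=p-r$, and let $\eta_1(y)<\dots<\eta_{n-p}(y)$ be the zeros of $\pi_y^{(j)}$. Then $G(y)=\binom dj\prod_m(-\eta_m(y))$. Markov's lemma states that, for $j\ge1$ and $y\prec y'$,
$$
\eta_1(y)<\eta_1(y')<\eta_2(y)<\dots<\eta_{n-p}(y)<\eta_{n-p}(y')
$$
[see \cite{rivlin1990}, Section 2.7]. Cutting a segment into short pieces, we see that $y\le y'$ implies $\eta_m(y)\le\eta_m(y')$. Put $\phi_m^\pm(s)=\eta_m(y^\pm(s))$. Then
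$$
\phi_m^-(s)<\phi_m^+(s)\le\phi_{m+1}^-(s),
$$
which for $j=0$ reads $\beta_{m-1}<\alpha_m\le\beta_m$. By Theorem \ref{main}(c), the set in question is therefore the disjoint union of the sets
$$
I_m=\{s:\phi_m^-(s)<0<\phi_m^+(s)\},\qquad m=1,\dots,n-p .
$$

We show that $\alpha_i(s)$ and $\beta_i(s)$ are nondecreasing. Let $s<s'$, and let $(\tau_0,\dots,\tau_d)$ and $(\tau_0',\dots,\tau'_d)$ be alternants of the corresponding polynomials $C_s$ and $C_{s'}$. Suppose that $\tau_i'<\tau_i$. The $d+2$ points $\tau_0'<\dots<\tau_i'<\tau_i<\dots<\tau_d$ lie in both intervals, and $C_{s'}-C_s$ alternates weakly in sign on them. So $C_{s'}=C_s$ by (F2) with $m=d+1$. Then $\tau_i'$ belongs to the block $J_i(s)$ and $\tau_i$ belongs to $J_i(s')$, because deleting one of $\tau_i',\tau_i$ from the $d+2$ points leaves an alternant for both intervals. This is a contradiction if $\tau_i=\alpha_i(s)$ or $\tau_i'=\beta_i(s')$, which proves monotonicity.

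By compactness and the uniqueness of $C$, limits of alternants are again alternants as $s$ varies. Together with monotonicity this shows that $\alpha_i$ is left-continuous and $\beta_i$ is right-continuous. Hence $\phi_m^+$ is nondecreasing and left-continuous, and $\phi_m^-$ is nondecreasing and right-continuous. Both are negative for $s\le-1$ and positive for $s\ge1$. It follows that
$$
\{\phi_m^+>0\}=(s^+,\infty),\qquad\{\phi_m^-<0\}=(-\infty,s^-)
$$
with $s^\pm\in[-1,1]$. Since $\phi_m^+(s^-)>\phi_m^-(s^-)\ge0$, we have $s^+<s^-$. Thus $I_m=(s^+,s^-)$ is nonempty. \hfill$\Box$

\medskip
We now return to the setting of \cite{dms2019}. For odd $n=2k+1$ the extremal points of $T_n$ are $\pm\zeta_0,\dots,\pm\zeta_k$, where $\zeta_i=\sin\frac{(2i+1)\pi}{2n}$. Let $\kappa_n$ be the positive root of
$$
\kappa(\kappa+1)=(n^2-\kappa^2)\sin\frac{\pi}{2n},
$$
so that $\kappa_n\sim\sqrt{\pi n/2}$ as $n\to\infty$.

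\begin{theorem}\label{symm}
Let $r=1$, $\lambda\equiv1$, $\X=[-1,1]$ and $n\ge2$.
\begin{itemize}
\item[(a)] If $n$ or $p$ is even, the $e_p$-optimal design is unique.
\item[(b)] Let $n=2k+1$ and $p=2l+1$, and put $\rho_i=\zeta_i^{-1}S_l(\zeta_j^{-2}:0\le j\le k,\ j\ne i)$. The $e_p$-optimal designs are exactly those with masses at the points $\pm\zeta_i$ proportional to
$$
\delta_i(\rho_i\mp\mu)/\zeta_i,\qquad i=0,\dots,k,
$$
for some $\mu$ with $|\mu|\le\min_i\rho_i$. Here $\delta_k=\frac12$ and $\delta_i=1$ for $i<k$.
\item[(c)] In case (b) exactly two optimal designs have fewer than $n+1$ support points. They omit one of the points $\pm1$ if $\rho_k<\rho_0$, and one of the points $\pm\zeta_0$ if $\rho_0<\rho_k$. Equality $\rho_0=\rho_k$ never occurs. The first alternative holds if $p\le\kappa_n$, and the second if $p\ge\kappa_n+2$.
\end{itemize}
\end{theorem}

Theorem 3.1(c) of \cite{dms2019} asserts the second alternative for all odd $p>1$. This fails whenever $3\le p\le\kappa_n$. In particular it fails for $p=3$ and every odd $n\ge9$, because $(n^2-9)\sin\frac{\pi}{2n}$ is increasing in $n$ and $72\sin\frac{\pi}{18}=12.50\ldots>12$.

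\medskip
\noindent{\bf Proof.} If $n$ is even, the interval is not exceptional. If $n$ is odd, then $C=T_n/x$, and for even $p$ we have $\Lambda(C)=0$. So (a) follows from Theorem \ref{all}(a).

For (b) we apply Theorem \ref{all}(c). The number $g_i$ belonging to the point $\pm\zeta_i$ is the coefficient of $x^{2l}$ in $(x\pm\zeta_i)\prod_{j\ne i}(x^2-\zeta_j^2)$. It equals $\pm\rho_i$ times the constant $(-1)^{k-l}\prod_j\zeta_j^2$. Moreover, $\Omega$ is proportional to $(x^2-1)T_n'(x)$, whose derivative is $n^2T_n(x)+xT_n'(x)$. This has modulus $n^2$ at the inner extremal points and $2n^2$ at $\pm1$, which proves (b).

For (c) we have to find the indices at which $\rho_i$ is minimal. Put $\nu_i=1/\zeta_i$, so that $\nu_0>\dots>\nu_k=1$. If $l=0$, then $\rho_i=\nu_i$. If $l=k$, then $\rho_i$ is proportional to $1/\nu_i$. As $0<\kappa_n<n$, the assertion holds in these two cases. Now let $1\le l\le k-1$. For $i\neq i'$ we have
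\begin{equation}\label{diff}
\rho_i-\rho_{i'}=(\nu_i-\nu_{i'})\big(S_l(W)-\nu_i\nu_{i'}S_{l-1}(W)\big),\qquad W=(\nu_j^2:j\ne i,i').
\end{equation}
By Newton's inequalities, $S_l/S_{l-1}$ is nondecreasing in each positive variable. Take $i'=i+1$. When $i$ increases by one, one entry of $W$ is replaced by a larger one, while $\nu_i\nu_{i+1}$ decreases. Hence $\rho_i\ge\rho_{i+1}$ implies $\rho_{i+1}>\rho_{i+2}$, and the minimum can be attained only at $i=0$ or $i=k$.

Put $v_m=S_m(\nu_1^2,\dots,\nu_{k-1}^2)$ and $q_m=v_m/v_{m-1}$. By \eqref{diff}, $\rho_0-\rho_k$ has the sign of $q_l-\nu_0$. The zeros of $U_{2k}$ are $\pm\zeta_0,\dots,\pm\zeta_{k-1}$, and its coefficients give
\begin{equation}\label{um}
u_m:=S_m(\nu_0^2,\dots,\nu_{k-1}^2)=4^m\binom{k+m}{2m}=v_m+\nu_0^2v_{m-1}.
\end{equation}
Thus $u_{m+1}/u_m=\psi(2m+1)$, where $\psi(x)=(n^2-x^2)/(x(x+1))$. By Newton's inequalities, $q_1>\dots>q_k=0$. By \eqref{um}, $u_{m+1}/u_m$ lies strictly between $q_{m+1}$ and $q_m$ for $1\le m\le k-1$, and $u_1/u_0>q_1$. Therefore
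$$
\psi(p)<q_l<\psi(p-2).
$$
Since $\psi$ decreases on $(0,n]$ and $\psi(\kappa_n)=\nu_0$, we obtain $\rho_k<\rho_0$ for $p\le\kappa_n$, and $\rho_0<\rho_k$ for $p\ge\kappa_n+2$.

Finally suppose that $q_l=\nu_0$; note that $n\ge5$. Define integer polynomials by $V_0=1$ and $V_m(x)=u_m-x^2V_{m-1}(x)$. For $i<k$ we have
$$
V_m(\pm\nu_i)=S_m(\nu_j^2:j<k,\ j\ne i),
$$
which is positive for $m\le k-1$. By assumption $\nu_0$ solves $V_l(x)=xV_{l-1}(x)$, and so do its algebraic conjugates. These are among the numbers $\pm\nu_i$, $i<k$, and hence they are all positive. But $\zeta_0=\cos\frac{k\pi}{n}=\epsilon\cos\frac{2\pi m}{n}$, where $\epsilon=\pm1$ and $m=\lceil k/2\rceil$ is coprime to $n$. Its conjugates include $\epsilon\cos\frac{2\pi}{n}$ and $\epsilon\cos\frac{2\pi k}{n}$, which have opposite signs. This contradiction completes the proof. \hfill$\Box$

\begin{example}\label{ex2}
Consider the coefficients of $x^2$ and $x^3$ in the cubic model with $r=1$ and $\lambda\equiv1$ on $[-a,1]$, where $0\le a<1$. The weights below are given by \eqref{weights}.
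\begin{itemize}
\item[(a)] If $a<7-4\sqrt3$, then $xC(x)=T_3\big(((2+\sqrt3)x-\sqrt3)/2\big)$. Its extremal points $3\sqrt3-5$, $\sqrt3-1$ and $1$ are positive, so $G$ has no zero on $\Gamma$. They support the unique $e_p$-optimal design for every $p$.
\item[(b)] If $7-4\sqrt3<a<1$, then
$$
xC(x)=\frac{(x+a)(x-\tau)^2}{a\tau^2}-1,\qquad \tau=\frac1{1+v},\qquad v=\sqrt{\frac{2a}{1+a}} .
$$
Indeed, this cubic takes the values $-1,0,-1,1$ at $-a,0,\tau,1$. Its local maximum is below $1$ if $4\tau+a<3$, which is equivalent to the valid inequality $(v-1)(2v^2+2v-1)<0$. So the $e_3$-optimal design is supported at $-a$, $\tau$ and $1$.
\item[(c)] For $p=2$ we have $G(y)=-(y_1+y_2)$. In the range of (b), $G(y^-)G(y^+)>0$ holds if and only if $a<\tau$. This means $a<a_0$, where $a_0=0.5436\ldots$ solves $a+a^2+a^3=1$. The $e_2$-optimal design is then also supported at $-a$, $\tau$ and $1$. For $a\ge a_0$ the zero of $G$ is the vertex $(-a,a)$, which belongs to $xZ_t(x)=1-(x+a)(x-a)^2/a^3$. The optimal design then has equal masses at $\pm a$, and $h^2=a^{-4}$.
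\end{itemize}
\end{example}

\begin{example}\label{ex3}
The edges of $\Gamma$ yield closed formulas in every degree. Let $r=1$, $\lambda\equiv1$ and $c=e_1$. Fix $1\le k\le n-1$, put $\vartheta=(2k-1)\pi/(2n)$ and $\zeta=\cos\vartheta$, and let $\X=[a,1]$ with
$$
-\frac{1+\zeta}{1-\zeta}<a\le-\frac{\cos(\pi/n)+\zeta}{1-\zeta}.
$$
The polynomial $T_n(\zeta+(1-\zeta)x)/x$ has norm one and the extremal points
$$
x_i=\frac{\cos(i\pi/n)-\zeta}{1-\zeta},\qquad i=0,\dots,n-1 .
$$
They form $n-1$ blocks, one of which surrounds the origin. So the polynomial is some $Z_t$, and $G$ vanishes inside the edge of $\Gamma_t$. By Theorems \ref{main}(b) and \ref{all}(a), the unique $e_1$-optimal design is supported at the points $x_i$, and $h=n\tan(\vartheta/2)$. Formula \eqref{weights} gives masses proportional to $1/(1-\zeta)^2$ at $x_0=1$, and to
$$
\frac{1+\cos(i\pi/n)}{(\cos(i\pi/n)-\zeta)^2}\qquad\text{at }x_i,\quad i=1,\dots,n-1 .
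$$
\end{example}

\end{document}
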